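# METRIC ENTROPY AND THE MATRIX-VECTOR COMPLEXITY OF DECOMPOSABLE EXTENDED LINEAR-QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large problems of extended linear-quadratic programming, the matrix $R$ coupling the primal and dual variables is reached only through products with vectors. This paper asks how many products are needed to do as well as the best point of a given, possibly nonconvex, set. Suppose the objective is a known convex function plus a sum of $S$ maxima, each over $M$ known affine functions of $Ru$. A randomized finite-envelope algorithm then finds a convex combination of $N$ given points whose value is at most $\varepsilon$ above the best of them, using $O(\lambda^8(\lambda+\log N))$ products. Here $\lambda$ is logarithmic in $S$, $M$, the relative accuracy and the failure probability. A lower bound, valid for every compact set, shows that this dependence on metric entropy is optimal up to logarithmic factors and a change of resolution polynomial in the dimension.

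In particular, a bounded linear program or matrix game with one $k$-sparse primal solution needs only $k$ products, up to logarithmic factors, for a primal solution of high accuracy. Fully quadratic problems with small dual blocks are solved exactly when the primal solution lies on one of a known family of faces of low dimension. The conditioning and a separation distance enter only logarithmically. All bounds count products in exact arithmetic. The remaining work is at least proportional to $N$, and so is exponential in $k$ in the sparse case.

**Key words.** Extended linear-quadratic programming, finite-envelope methods, matrix-vector complexity, metric entropy, critical faces, finite termination, randomized algorithms.

**AMS(MOS) subject classifications.** 65K05, 68Q25, 90C05, 90C20

## 1. Introduction.

Extended linear-quadratic programming was developed for dynamic and stochastic optimization, where the primal and dual dimensions can both be enormous [2], [3]. The coupling matrix in such models is never stored. It is applied to vectors by running the dynamics forward or backward, and the Lagrangian splits into small pieces once either argument is fixed. The finite-envelope methods of Rockafellar [4] and the projected gradient methods of Zhu and Rockafellar [1] were designed for this setting.

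Zhu and Rockafellar proved that their conjugate gradient method can terminate in a short cycle when just *one* of the two critical faces has low dimension, however large the problem is [1, Theorem 4.5]. That theorem is local. It requires a nondegeneracy condition, and it applies only after the iterates have come near the solution and reached a critical face. It leaves open whether the *whole* cost of solving a problem can be governed by the simplicity of one of its solutions, rather than by size or conditioning.

Later worst-case theory does not settle this. Accelerated primal-dual methods use a number of products proportional to the coupling constant $\gamma$ defined below [5]. Matrix games can be solved with about $\varepsilon^{-2/3}$ products [6], and this order is optimal [7], [8]. At high accuracy even a linear system needs nearly as many products as it has unknowns [9].

Results that do exploit a simple solution need something more. The iterative sketch of Pilanci and Wainwright [10] treats least-squares objectives. Garber's rates [11] depend polynomially on a sparse condition number. The sketches of Mai et al. [12] for $k$-sparse regression have size of order $k/\varepsilon^2$, with a further data-dependent factor for hinge-like losses. Maiti et al. [13] solve an $n\times n$ game exactly from about $nk^5$ entries, provided that all optimal strategies of *both* players are supported on $k$ rows and columns.

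Here we answer the question for problems whose dual side decomposes. Up to logarithmic factors, the number of products needed to match the best of $N$ primal points is $\log N$. Nothing is assumed about the dual solution, uniqueness, or complementarity. The algorithms are stated in Section 2 and analyzed in Section 3. Section 4 derives a global counterpart of the termination theorem in [1]. Section 5 proves a corresponding lower bound for every set of candidates.

These are results about information. We count products $Ru$ and $R^Tv$ with arbitrary vectors, regard all other data as known, and do not charge for other computation. The algorithms are conceptual: they list the candidates and evaluate Gaussian probabilities exactly. No gain in running time is claimed, and no numerical tests are reported.

To fix notation, the Lagrangian is

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru\quad\text{on }U\times V, \tag{1.1}$$

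where $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are nonempty polyhedra and $P,Q$ are symmetric positive semidefinite. The primal problem is

$$(\mathcal P)\qquad\text{minimize } f(u):=\sup_{v\in V}L(u,v)\text{ over }u\in U.$$

It is *fully quadratic* if $P$ and $Q$ are positive definite. In that case let

$$F(u)=\operatorname*{argmax}_{v\in V}L(u,v),\qquad G(v)=\operatorname*{argmin}_{u\in U}L(u,v),\qquad\gamma=\|Q^{-1/2}RP^{-1/2}\|,$$

and $\|u\|_P=(u\cdot Pu)^{1/2}$. Unmarked norms are Euclidean or spectral, and $\#A$ is the cardinality of $A$.

THEOREM 1.1. [1, Section 1] (Fully quadratic problems.) *In the fully quadratic case $L$ has a unique saddle point $(\bar u,\bar v)$, characterized by $\bar v=F(\bar u)$ and $\bar u=G(\bar v)$. One has $\nabla f(u)=p+Pu-R^TF(u)$, and $f(u)-f(\bar u)\ge\frac12\|u-\bar u\|_P^2$ for $u\in U$.*

The *critical face* $U_0$ is the set of minimizers of $u\mapsto\nabla_uL(\bar u,\bar v)\cdot u$ over $U$. Likewise $V_0$ is the set of maximizers of $v\mapsto\nabla_vL(\bar u,\bar v)\cdot v$ over $V$. They contain $\bar u$ and $\bar v$, respectively.

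DEFINITION 1.2. (*Decomposable objective.*) An objective is *$(S,M)$-decomposable*, where $M\ge2$, if it is given as

$$f(u)=\varphi(u)+\sum_{s=1}^S\max_{1\le j\le M}l_{sj}(u),\qquad l_{sj}(u)=c_{sj}-v_{sj}\cdot Ru, \tag{1.2}$$

with a known finite convex function $\varphi$, known numbers $c_{sj}$ and known vectors $v_{sj}\in\mathbb R^m$.

The objective of $(\mathcal P)$ has this form when $Q=0$ and $V$ is a product, or more generally a Minkowski sum, of $S$ polytopes with at most $M$ vertices each. Boxes, simplices and products of simplices of any dimension are included. Quadratic dual blocks will be reduced to this form in Section 4.

One product with $R$ yields a sum $\sum_u\zeta_ul_{sj}(u)$ for all $(s,j)$ at once. One product with $R^T$ yields a sum $\sum_{s,j}\zeta_{sj}l_{sj}(u)$ for all $u$ at once. Sums of absolute values will be estimated by Indyk's device.

PROPOSITION 1.3. [14] (Median estimates.) *Let $J$ be odd and let $\zeta_{ti}$ be independent standard Cauchy variables. Estimate $\sum_i|x_i|$ by the median of $|\sum_i\zeta_{ti}x_i|$ over $t=1,\dots,J$. Call the estimate accurate if it lies between one half and twice the true value. It is inaccurate with probability at most $2e^{-J/13}$.*

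*Proof.* Each sum is $\sum_i|x_i|$ times a standard Cauchy variable. The absolute value of such a variable is below $1/2$ with probability $(2/\pi)\arctan(1/2)<0.3$, and above $2$ with the same probability. Apply Hoeffding's inequality. □

Several other ingredients have precedents. Selecting maximizers after a random perturbation is the method of the perturbed leader [15], and its analysis through multiplicative stability appears in [16]. Sherman [17] scales a dual regularizer by weighted absolute row sums. Joining one embedding per scale goes back to Assouad [18]. The new step is to shape the dual perturbation by the surviving primal candidates, so that its cost is covered by a measurable improvement of the envelope.

## 2. Formulation of the Algorithms.

In this section and the next, $f$ is as in (1.2) and $C\subset\mathbb R^n$ is a set of $N$ *candidates*. Put $f^*=\min_{u\in C}f(u)$. We are given $\varepsilon$ and $\Lambda$ with

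$$0<\varepsilon\le\Lambda,\qquad\sum_s\max_{i,j}|l_{si}(u)-l_{sj}(u)|\le\Lambda\quad\text{for all }u\in C. \tag{2.1}$$

The plan is to fix a level $\tau$, discard candidates whose values appear to exceed it, and average the survivors. An ordinary cutting plane may discard very little. For instance, if $C$ consists of the coordinate vectors and $f(u)=\max_{j\ne i}u_j$, the cut $u_j$ excludes only one candidate. We use instead an envelope built from a probability distribution on the indices of each block. These distributions come from Gaussian vectors of the following kind.

DEFINITION 2.1. (*Exposed Gaussian vectors.*) Let $\rho$ be a metric on $\{1,\dots,M\}$, and let $Y_j=\bar Y_j+\psi_j\cdot\xi$, where $\xi$ is a standard Gaussian vector. Then $Y$ is *$r$-exposed for $\rho$* if for each $j$ there is a vector $e_j$ with

$$\|e_j\|\le r,\qquad e_j\cdot(\psi_j-\psi_i)\ge\rho(i,j)\quad\text{for all }i. \tag{2.2}$$

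The $\psi_j$ are then distinct, so the maximizing index of $Y$ is almost surely unique. The property does not involve the mean, and it persists when $\rho$ is decreased.

PROPOSITION 2.2. (The field of a metric.) *Suppose the largest distance in $\rho$ is at most $2^{K-1}$ times the smallest positive one, and let $\kappa=16K\ln(2M)$. There is a centered Gaussian vector that is $\kappa$-exposed for $\rho$ and has $\|\psi_i-\psi_j\|\le\rho(i,j)$ for all $i,j$.*

*Proof.* For $t>0$, let $x_j\in\mathbb R^M$ have $i$th component $e^{-\rho(j,i)/t}$, and put $z_j^t=x_j/\|x_j\|$. Corresponding components of $x_i$ and $x_j$ differ by at most $\rho(i,j)/t$ times the larger of the two. Hence

$$\|z_i^t-z_j^t\|\le\frac{2\|x_i-x_j\|}{\max\{\|x_i\|,\|x_j\|\}}\le\frac{4\rho(i,j)}t.$$

Since $\|x_j\|\ge1$, the triangle inequality also gives $z_i^t\cdot z_j^t\le Me^{-\rho(i,j)/t}$. This is at most $1/2$ when $t\le\rho(i,j)/\ln(2M)$.

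Let $t$ range over the $K$ values $2^k\rho_{\min}/\ln(2M)$, $0\le k<K$, where $\rho_{\min}$ is the smallest positive distance. Form the concatenations

$$\psi_j=\frac1{4\sqrt K}\,(t\,z_j^t)_t,\qquad e_j=16\sqrt K\ln(2M)\,(z_j^t)_t .$$

Then $\|\psi_i-\psi_j\|\le\rho(i,j)$ and $\|e_j\|=\kappa$, and

$$e_j\cdot(\psi_j-\psi_i)=4\ln(2M)\sum_tt\,(1-z_i^t\cdot z_j^t).$$

All terms are nonnegative. For $i\ne j$, some $t$ lies between $\rho(i,j)/(2\ln(2M))$ and $\rho(i,j)/\ln(2M)$. Its term alone contributes at least $\rho(i,j)$. □

We call this Gaussian vector the *field* of $\rho$. Given a failure probability $\alpha'$, fix the parameters

$$\begin{gathered}
\delta=\frac\varepsilon{24\Lambda},\qquad\omega=\sqrt{2\ln(6M^2/\delta)},\qquad K=1+\lceil\log_2(2S/\delta)\rceil,\qquad\kappa=16K\ln(2M),\\
b=320\,\omega^2\kappa,\qquad\theta=(1+b^{-2})^{-1/2},\qquad T=\Big\lceil\frac{\ln(bN/\delta)}{\ln(1/\theta)}\Big\rceil .
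\end{gathered}\tag{2.3}$$

Let $J$ be the least odd integer with

$$2e^{-J/13}\le\frac{\alpha'\delta}{3(T+1)SM^2}. \tag{2.4}$$

A nonempty set $A\subset C$ induces a metric in each block:

$$\rho_s^A(i,j)=\sum_{u\in A}|l_{si}(u)-l_{sj}(u)|+\frac{\delta\Lambda\,\#A}S\qquad(i\ne j). \tag{2.5}$$

These metrics decrease when $A$ shrinks. By (2.1), their diameters add up to at most $2\Lambda\,\#A$.

The *perturbations for $A$* are constructed as follows. With $J$ products, obtain median estimates of all the sums in (2.5). Replace each sum by the smaller of $\Lambda\,\#A$ and twice its estimate. Let $\hat\rho_s$ be the shortest-path metric for the resulting edge lengths, and let $Z_s$ be the field of $\hat\rho_s$ divided by $4\omega$.

The positive distances in $\hat\rho_s$ have ratio at most $2S/\delta$, so Proposition 2.2 applies. If all the estimates are accurate, then

$$\rho_s^A\le\hat\rho_s\le4\rho_s^A. \tag{2.6}$$

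Every new perturbation uses independent Gaussian variables. These variables are never sampled: the algorithm stores distributions, through their means and the vectors $\psi_j$. Its only random choices are the Cauchy multipliers, which are drawn afresh at each step.

**Algorithm 1.** (*Randomized Finite-Envelope Level Test.*) A level $\tau$ is given.

**Step 0** (initialization). Put $A^0=C$ and construct the perturbations $Z_s^0$ for $A^0$. Set $Y_s^0=bZ_s^0$ and $\nu=1$.

**Step 1** (envelope). Let $\pi_{sj}$ be the probability that $j$ is the maximizing index of $Y_s^{\nu-1}$. Define

$$a^\nu(u)=\varphi(u)+\sum_{s,j}\pi_{sj}l_{sj}(u),\qquad w^\nu(u)=\sum_{s,i,j}\pi_{si}\pi_{sj}\,|l_{si}(u)-l_{sj}(u)|.$$

Obtain $a^\nu$ with one product, and median estimates $\hat w^\nu(u)$ of all the $w^\nu(u)$ with $J$ products.

**Step 2** (elimination). Put

$$A^\nu=\{u\in A^{\nu-1}\mid a^\nu(u)+\tfrac14\hat w^\nu(u)\le\tau\}.$$

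If $A^\nu$ is empty, stop and *reject* the level.

**Step 3** (feedback). With one product obtain the vectors $y_s^\nu$ with components $\sum_{u\in A^\nu}l_{sj}(u)$. Construct the perturbations $Z_s^\nu$ for $A^\nu$, and set

$$Y_s^\nu=\theta\,(Y_s^{\nu-1}+y_s^\nu+Z_s^\nu).$$

**Step 4** (averaging). If $\nu<T$, increase $\nu$ by 1 and go to Step 1. Otherwise return

$$\hat u=\frac1\Omega\sum_{\nu=1}^T\theta^{T-\nu+1}\sum_{u\in A^\nu}u,\qquad\text{where }\ \Omega=\sum_{\nu=1}^T\theta^{T-\nu+1}\#A^\nu .$$

The test in Step 2 rests on the *envelope inequality*

$$a^\nu(u)+\tfrac12w^\nu(u)=\varphi(u)+\sum_{s,i,j}\pi_{si}\pi_{sj}\max\{l_{si}(u),l_{sj}(u)\}\le f(u). \tag{2.7}$$

The function $a^\nu$ is an ordinary Lagrangian lower bound. The extra term $\frac12w^\nu$ is what will pay for the perturbations.

**Algorithm 2.** (*Randomized Finite-Envelope Method.*) A failure probability $\alpha$ is given.

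**Step 0** (initialization). With one product obtain the function $\varphi+\sum_sl_{s1}$. Let $\tau_-$ be its minimum over $C$ and let $\hat u$ be a minimizer. Put $\tau_+=\tau_-+\Lambda$, $I=\lceil\log_2(2\Lambda/\varepsilon)\rceil$ and $\alpha'=\alpha/I$.

**Step 1** (bisection). Run Algorithm 1 at $\tau=(\tau_-+\tau_+)/2$. If it rejects, set $\tau_-=\tau$. Otherwise set $\tau_+=\tau$ and replace $\hat u$ by the point returned.

**Step 2** (termination). After $I$ executions of Step 1, return $\hat u$.

## 3. Global Convergence.

In this section $\mathbf E$ refers only to the auxiliary Gaussian variables, and $\max Y$ means $\max_jY_j$. The first result bounds the cost of one feedback step by the spread of the current dual distribution.

PROPOSITION 3.1. (One-step estimate.) *Let $\rho$ be a metric of diameter $D$ and let $\omega\ge1$. Let $Y$ be $1/(80\omega)$-exposed for $\rho$, and let $\pi$ be the distribution of its maximizing index. Suppose $|y_i-y_j|\le\rho(i,j)$ for all $i,j$. Let $Z$ be centered Gaussian and independent of $Y$, with each $Z_i-Z_j$ of standard deviation at most $\rho(i,j)/\omega$. Then*

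$$\mathbf E\max(Y+y+Z)\le\mathbf E\max Y+\pi\cdot y+\tfrac18\sum_{i,j}\pi_i\pi_j\rho(i,j)+3M^2e^{-\omega^2/2}D. \tag{3.1}$$

*Proof.* Put $\beta=e^{-\omega^2/2}$. For a fixed $h\in\mathbb R^M$, let $\pi^h$ be the distribution of the maximizing index of $Y+h$. Evaluating $Y$ at that index gives

$$\mathbf E\max(Y+h)-\mathbf E\max Y-\pi\cdot h\le\sum_j(\pi_j^h-\pi_j)(h_j-\pi\cdot h). \tag{3.2}$$

Suppose first that $|h_i-h_j|\le2\rho(i,j)$ for all $i,j$. Write $Y=Y(\xi)$. If $j$ maximizes $Y(\xi)+h$, then $Y_j(\xi)-Y_i(\xi)\ge-2\rho(i,j)$ for all $i$. By (2.2), $j$ therefore maximizes $Y(\xi+e)$, where $e=2e_j$ and $\|e\|\le1/(40\omega)$.

The density of $\xi+e$ relative to the standard Gaussian law, evaluated at $\xi+e$, is $\exp(e\cdot\xi+\frac12\|e\|^2)$. It exceeds $\exp(1/20)$ only if $e\cdot\xi>1/40$, and this has probability at most $\beta$. Thus $\pi_j^h\le\frac{17}{16}\pi_j+\beta$. The same argument applies with $Y$ and $Y+h$ interchanged, so

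$$|\pi_j^h-\pi_j|\le\tfrac1{16}\pi_j+\beta .$$

Also $|h_j-\pi\cdot h|\le2\sum_i\pi_i\rho(i,j)\le2D$. The right side of (3.2) is therefore at most

$$\tfrac18\sum_{i,j}\pi_i\pi_j\rho(i,j)+2M\beta D. \tag{3.3}$$

Now condition on $Z$ and take $h=y+Z$. Let $X=\max_{i<j}|Z_i-Z_j|/\rho(i,j)$. If $X\le1$, the bound (3.3) applies. If $X>1$, we use that the right side of (3.2) equals $\pi^h\cdot h-\pi\cdot h$, which is at most $(1+X)D\le2XD$. With $\xi_0$ standard normal,

$$\mathbf E[X;\,X>1]\le\frac{M^2}{2\omega}\,\mathbf E\big[|\xi_0|;\,|\xi_0|>\omega\big]\le\frac{M^2}2\beta .$$

Averaging over $Z$, and using $\mathbf E[\pi\cdot Z]=0$, gives (3.1). □

PROPOSITION 3.2. (Correctness of the level test.) *With probability at least $1-\alpha'$, both of the following hold.*

(a) *If Algorithm 1 rejects, then $\tau<f^*$.*

(b) *If it returns $\hat u$, then $f(\hat u)\le\tau+\varepsilon/2$.*

*Proof.* Fix $u^*\in C$ with $f(u^*)=f^*$, and write $n_\nu=\#A^\nu$. Consider three events:

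(i) all estimates used in constructing perturbations are accurate;

(ii) $\hat w^\nu(u^*)$ is accurate in every iteration;

(iii) in every iteration, $\hat w^\nu(u)$ is inaccurate for at most $\delta n_{\nu-1}$ points $u\in A^{\nu-1}$.

Apply Proposition 1.3 conditionally on the past, together with Markov's inequality for (iii). The probability that one of the events fails is at most

$$2e^{-J/13}\big[(T+1)SM^2+T+T/\delta\big]\le\alpha'.$$

Assume from now on that all three hold.

If $\tau\ge f^*$, then (ii) and (2.7) give $a^\nu(u^*)+\frac14\hat w^\nu(u^*)\le\tau$ in every iteration. So $u^*$ is never eliminated, which proves (a).

For (b), write $\rho_s^\nu$ for the metric (2.5) of $A^\nu$, and put $r=1/(80\omega)$. By (2.6) and Proposition 2.2, $Z_s^\nu$ is exposed for $\rho_s^\nu$ with constant $4\omega\kappa=br$. The difference of its $i$th and $j$th components has standard deviation at most $\rho_s^\nu(i,j)/\omega$.

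We claim that $Y_s^\nu$ is $r$-exposed for $\rho_s^\nu$. This is clear for $\nu=0$. Suppose it holds for $\nu-1$. Since $A^\nu\subset A^{\nu-1}$, the vector $Y_s^{\nu-1}$ is also $r$-exposed for $\rho_s^\nu$. Let $e_j$ and $e_j'$ be the vectors in (2.2) for $Y_s^{\nu-1}$ and $Z_s^\nu$. The concatenation $(\theta^2e_j,(1-\theta^2)e_j')$ serves for their sum, and its squared norm is at most

$$r^2\big[\theta^4+(1-\theta^2)^2b^2\big]=r^2\theta^2.$$

Dividing this vector by $\theta$ proves the claim for $\nu$.

Define $\Phi^\nu=\sum_s\mathbf E\max Y_s^\nu$. The expected maximum of $M$ centered Gaussian variables of standard deviation at most $\sigma$ is at most $\sigma\sqrt{2\ln M}$. Apply this to the components of $Z_s^0$ minus its first component. Since $\omega\ge\sqrt{2\ln M}$, we obtain $\Phi^0\le2b\Lambda N$.

Next apply Proposition 3.1 in each block, with the metric $\rho_s^\nu$, and add. The diameters sum to at most $2\Lambda n_\nu$, and $6M^2e^{-\omega^2/2}=\delta$. Hence

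$$\theta^{-1}\Phi^\nu\le\Phi^{\nu-1}+\sum_{u\in A^\nu}\big[a^\nu(u)+\tfrac18w^\nu(u)-\varphi(u)\big]+\tfrac98\delta\Lambda n_\nu .$$

A survivor with an accurate estimate has $a^\nu(u)+\frac18w^\nu(u)\le\tau$. Any other survivor has $a^\nu(u)\le\tau$ and $w^\nu(u)\le\Lambda$. By (iii), therefore,

$$\theta^{-1}\Phi^\nu\le\Phi^{\nu-1}+\sum_{u\in A^\nu}[\tau-\varphi(u)]+2\delta\Lambda n_{\nu-1}. \tag{3.4}$$

The $j$th component of $Y_s^T$ has mean $\Omega\,l_{sj}(\hat u)$, so $\Phi^T\ge\Omega\sum_s\max_jl_{sj}(\hat u)$. Iterating (3.4) and using the convexity of $\varphi$ gives

$$\Omega f(\hat u)\le\Omega\tau+\theta^T\Phi^0+2\delta\Lambda\big(\theta^TN+\Omega/\theta\big).$$

Here $\theta^TbN\le\delta$ by (2.3), and $\Omega\ge\theta\ge\frac12$ because $A^T$ is nonempty. The last two terms are thus at most $4\delta\Lambda\Omega$ and $8\delta\Lambda\Omega$. It follows that $f(\hat u)\le\tau+12\delta\Lambda=\tau+\varepsilon/2$. □

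THEOREM 3.3. (Entropy bound.) *Let $f$ be $(S,M)$-decomposable, let $C$ have $N$ points, assume (2.1), and let $0<\alpha\le\frac12$. Put*

$$\lambda=\ln\frac{SM\Lambda}{\varepsilon\alpha}.$$

*There is a randomized algorithm that always uses*

$$O\big(\lambda^8(\lambda+\ln N)\big) \tag{3.5}$$

*products with $R$ and $R^T$, and returns $\hat u\in\operatorname{conv}C$ such that, with probability at least $1-\alpha$,*

$$f(\hat u)\le\min_{u\in C}f(u)+\varepsilon .$$

*The constant in (3.5) is absolute.*

*Proof.* If $\ln N>SM$, compute all the $SM$ vectors $R^Tv_{sj}$ and minimize $f$ over $C$ directly. Otherwise use Algorithm 2.

After Step 0, (2.1) gives $\tau_-\le f^*$ and $f(\hat u)\le\tau_++\varepsilon/2$. By Proposition 3.2, with probability at least $1-\alpha$ every bisection step preserves both inequalities. At the end $\tau_+-\tau_-\le\varepsilon/2$, so $f(\hat u)\le f^*+\varepsilon$.

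Each level test uses at most $(T+1)(2J+2)$ products. From (2.3), $b=O(\lambda^3)$ and $T=O(\lambda^6(\lambda+\ln N))$. Since $\ln N\le SM$, (2.4) gives $J=O(\lambda)$. There are $O(\lambda)$ level tests. □

The theorem does not require $C$ to contain a minimizer of $f$. The output need not belong to $C$, and no dual solution is produced.

Call a vector *$k$-sparse* if it has at most $k$ nonzero components.

COROLLARY 3.4. (Games and linear programs.) *Let the entries of $R,p,q$ lie in $[-1,1]$, and let $0<\varepsilon\le1$, $B\ge1$, $1\le k\le n$. Each of the following can be found, with probability at least $2/3$, using $O(k\ln^9(2mnB/\varepsilon))$ products.*

(a) *A point $\hat u$ of the unit simplex with $\max_i(R\hat u)_i\le\max_i(Ru)_i+\varepsilon$ for every $k$-sparse $u$ in the simplex. (Here take $B=1$.)*

(b) *A point $\hat u\ge0$ with $(R\hat u)_i\ge q_i-\varepsilon$ for all $i$, and with $p\cdot\hat u\le p\cdot u+\varepsilon$ for every $k$-sparse $u\ge0$ satisfying $Ru\ge q$ and $\|u\|_1\le B$, provided such a $u$ exists.*

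*Proof.* In (a) take $f(u)=\max_i(Ru)_i$. In (b) take

$$f(u)=p\cdot u+(3B/\varepsilon)\max\{0,\ \max_i(q-Ru)_i\}.$$

Both objectives are $(1,m+1)$-decomposable and $(4B/\varepsilon)$-Lipschitz in the $\ell_1$-norm. On the $\ell_1$-ball of radius $B$ both admit $\Lambda=12B^2/\varepsilon$.

Let $C$ be an $\ell_1$-net of radius $\varepsilon^2/(8B)$ in the $k$-sparse part of the simplex for (a), or of $\{u\ge0\mid\|u\|_1\le B\}$ for (b). It can be chosen with $\ln N=O(k\ln(2nB/\varepsilon))$. Theorem 3.3, with accuracy $\varepsilon/2$, gives $f(\hat u)\le f(u)+\varepsilon$ for each comparison point $u$. In (b) the penalty term at $\hat u$ is then at most $2B+\varepsilon\le3B$, so no constraint is violated by more than $\varepsilon$. □

## 4. Finite Termination.

We return to fully quadratic problems. Assume $0\in U$ and $0\in V$. A translation achieves this at the cost of two products, with $p$ and $q$ changed accordingly. Let $B$ be a known number with

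$$B\ge\max\{2,\ \gamma,\ \|P^{-1/2}p\|,\ \|Q^{-1/2}q\|\}. \tag{4.1}$$

THEOREM 4.1. (Global finite termination.) *Suppose $(\mathcal P)$ is fully quadratic, $V=V_1\times\dots\times V_S$ with at most $d$ variables in each block, and $Q$ is correspondingly block-diagonal. Let $\mathcal F$ be a known family of faces of $U$, each of dimension at most $k$, one of which contains $\bar u$. For $0<\Delta\le1$ and $0<\alpha\le\frac12$, put $\mu=\ln(mB/(\Delta\alpha))$. Then with probability at least $1-\alpha$, and with*

$$O\big((d\mu)^8\,[\ln\#\mathcal F+(k+d)\mu]\big) \tag{4.2}$$

*products, one obtains:*

(a) *a point $\hat u\in U$ with $\|\hat u-\bar u\|_P\le\Delta/3$;*

(b) *the exact saddle point $(\bar u,\bar v)$, with a verification of optimality, provided every member of $\mathcal F$ not containing $\bar u$ has $\|\cdot\|_P$-distance at least $\Delta$ from it.*

*Proof.* Pass to the variables $P^{1/2}u$ and $Q^{1/2}v$. This preserves the blocks, so we may take $P=I$, $Q=I$ and $\|R\|\le B$. Testing the saddle point conditions against $u=0$ and $v=0$ gives

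$$\|\bar u\|^2+\|\bar v\|^2\le q\cdot\bar v-p\cdot\bar u,$$

and hence $\|\bar u\|\le2B$.

Let $\|u\|\le2B$. Since $F(u)$ is the projection of $q-Ru$ on $V$ and $0\in V$, we have $\|F(u)\|\le\|q-Ru\|\le3B^2$. By Theorem 1.1, $f$ is $4B^3$-Lipschitz on this ball.

Put $\eta=\Delta^2/(200mB^3)$. In each set $\{v_s\in V_s\mid\|v_s\|\le3B^2\}$ choose an $\eta$-net with at most $(1+6B^2/\eta)^d$ points. Let $\tilde f(u)$ be the maximum of $L(u,\cdot)$ over the product of these nets. Then $\tilde f$ has the form (1.2), with $S\le m$ and $\ln M=O(d\mu)$.

For $\|u\|\le2B$, the block function $v_s\mapsto v_s\cdot(q-Ru)_s-\frac12\|v_s\|^2$ is $6B^2$-Lipschitz where $\|v_s\|\le3B^2$. Thus

$$\tilde f(u)\le f(u)\le\tilde f(u)+6mB^2\eta,$$

and $\Lambda=36mB^4$ is valid for $\tilde f$.

Intersect each member of $\mathcal F$ with the ball of radius $2B$, choose an $\eta$-net in the intersection, and let $C$ be the union of these nets. We can arrange $N\le\#\mathcal F\,(1+4B/\eta)^k$. Apply Theorem 3.3 to $\tilde f$ with accuracy $\eta$. Within the bound (4.2) it yields $\hat u\in U$ with

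$$f(\hat u)-f(\bar u)\le(1+6mB^2+4B^3)\eta\le11mB^3\eta .$$

Theorem 1.1 gives $\|\hat u-\bar u\|^2\le22mB^3\eta\le\Delta^2/9$, which is (a).

For (b), let $E$ be a member of $\mathcal F$ nearest to $\hat u$. Its distance from $\bar u$ is at most $2\Delta/3$, so it contains $\bar u$. At most $k+1$ products determine $Ru$ on the affine hull of $E$, and with it $f$ and $F$. Minimizing $f$ over $E$ gives $\bar u$ and $\bar v=F(\bar u)$. One more product verifies $\bar u=G(\bar v)$. □

COROLLARY 4.2. (One small critical face suffices.) *Let $U=\mathbb R^n_+$ and $V=\mathbb R^m_+$, and let $P,Q$ be diagonal and positive definite. Suppose we know $B$ as in (4.1), an integer $k\ge\min\{\dim U_0,\dim V_0\}$, and a lower bound $\Delta\in(0,1]$ on the positive components of $P^{1/2}\bar u$ and $Q^{1/2}\bar v$. For $0<\alpha\le\frac12$, the exact saddle point can be found with probability at least $1-\alpha$ using*

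$$O\Big((k+1)\ln^9\frac{mnB}{\Delta\alpha}\Big)$$

*products.*

*Proof.* The orthant $U$ has at most $(n+1)^k$ faces of dimension at most $k$. A face that misses $\bar u$ forces one of its positive components to vanish, so it has distance at least $\Delta$ from $\bar u$. If $\dim U_0\le k$, Theorem 4.1 applies with $d=1$. If $\dim V_0\le k$, it applies to $-L$ with the variables interchanged. Run both versions and keep an output that passes the verification. □

In contrast to [1, Theorem 4.5], this count starts from no approximation to the solution, and $\bar u$ and $\bar v$ need not lie in the relative interiors of the critical faces.

Theorem 4.1 is not limited to sparsity. Suppose $U$ is a box of scalar controls at $n$ successive times, and label each time as "lower bound," "upper bound" or "free." At most $3(2n+1)^k$ faces have at most $k$ free times and at most $k$ changes of label. For a nearly bang-bang solution of this kind, the term $\ln\#\mathcal F$ in (4.2) grows only logarithmically as the time grid is refined.

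## 5. Optimality of the Entropy Bound.

We now show that no set of candidates is much easier than its entropy indicates. The starting point is a standard type of estimate for Wishart matrices, in the manner of [9] and [19]. A proof is included to fix the constants.

PROPOSITION 5.1. (Near-null vectors.) *Let $r\ge40$ and $W=XX^T$, where $X$ is an $r\times(r-1)$ standard Gaussian matrix. Suppose a randomized algorithm makes at most $r/20-1$ products with $W$ and outputs $x$. Then the probability that $\|Wx\|<\|x\|/(400r^3)$ is less than $0.14$.*

*Proof.* Fix the random choices of the algorithm and append the product $Wx$. Success is then determined by the answers to $t=\lfloor r/20\rfloor$ queries, which we may take to be orthonormal.

Allow $X$ to have $k$ columns, where $k=r-1$ or $k=r$. In an orthonormal basis beginning with the first query,

$$W=\begin{pmatrix}a&\sqrt a\,y^T\\ \sqrt a\,y&yy^T+W'\end{pmatrix}.$$

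Here $a\sim\chi^2_k$, the vector $y$ is standard Gaussian, and $W'$ is Wishart of order $r-1$ with $k-1$ degrees of freedom. The three are independent, as one sees by splitting the other rows of $X$ along and perpendicular to the first. The first answer reveals $(a,y)$, and later queries amount to products with $W'$.

By induction and rotation invariance, the answers are a fixed function of independent pairs $(a_j,y_j)$, $0\le j<t$. Only the laws $a_j\sim\chi^2_{k-j}$ depend on $k$.

Let $\phi=\ln\Gamma$, so that $\phi''(x)\le1/(x-1)$ for $x>1$. The relative entropy of $\chi^2_i$ with respect to $\chi^2_{i+1}$ is

$$\phi\big(\tfrac{i+1}2\big)-\phi\big(\tfrac i2\big)-\tfrac12\phi'\big(\tfrac i2\big)\le\frac1{4(i-2)}.$$

In our case $i-2\ge r-t-2\ge0.9r$, so the total relative entropy is at most $1/72$. By Pinsker's inequality, the success probabilities for the two values of $k$ differ by at most $1/12$.

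For $k=r$, the squared Frobenius norm of $X^{-1}$ is $\sum_iD_i^{-2}$, where $D_i$ is the distance from row $i$ to the span of the other rows. Each $D_i$ is the absolute value of a standard normal variable. With probability at least $0.95$, all of them are at least $1/(20r)$. The least eigenvalue of $W$ is then at least $1/(400r^3)$, and success is impossible. Finally, $0.05+1/12<0.14$. □

Let $C$ now be any nonempty compact subset of the unit ball of $\mathbb R^n$. Its *metric entropy* $H(C,\eta)$ is the logarithm of the largest number of points of $C$ with mutual distances at least $\eta$.

Consider the objectives

$$f(u)=p\cdot u+\|q-Ru\|_1,\qquad R\in\mathbb R^{n\times n},\quad\|p\|,\|q\|,\|R\|\le1. \tag{5.1}$$

They arise from (1.1) with $P=Q=0$ and $V=[-1,1]^n$. Let $\operatorname{comp}(C,\varepsilon)$ be the least number of products with which a randomized algorithm can find, for every such $f$ and with probability at least $2/3$, some $\hat u\in\mathbb R^n$ satisfying $f(\hat u)\le\min_Cf+\varepsilon$.

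THEOREM 5.2. (Complexity and entropy.) *For every such $C$ and every $0<\varepsilon\le\frac12$, with $\mu=\ln(2n/\varepsilon)$,*

$$\frac{H(C,\,10^9n^7\varepsilon)}{20\ln(1+4/\varepsilon)}-3\ \le\ \operatorname{comp}(C,\varepsilon)\ \le\ O\Big(\mu^8\big[\mu+H\big(C,\tfrac\varepsilon{4n}\big)\big]\Big). \tag{5.2}$$

*Proof.* The objectives (5.1) are $(n,2)$-decomposable and $2n$-Lipschitz, and they admit $\Lambda=4\sqrt n$. The upper bound follows by applying Theorem 3.3, with accuracy $\varepsilon/2$, to a maximal $\varepsilon/(4n)$-separated subset of $C$.

For the lower bound put $\eta=10^9n^7\varepsilon$. Take an $\eta$-separated set $C'\subset C$ with $N=e^{H(C,\eta)}$ points, and let

$$r=\Big\lfloor\frac{\ln(N/100)}{\ln(1+4/\varepsilon)}\Big\rfloor .$$

It suffices to prove $\operatorname{comp}(C,\varepsilon)\ge r/20-2$, so we may assume $r\ge40$. The volume bound $N\le(1+2/\eta)^n$ shows that $r\le n$.

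Choose independently a matrix $W$ as in Proposition 5.1, an $r\times n$ standard Gaussian matrix $\Xi$, and a uniformly distributed point $c\in C'$. Define

$$f_0(u)=\frac{400n^3\,\|W\Xi(u-c)\|_1-\big(\Xi(u-c)\big)_1}{4\cdot10^5\,n^6}. \tag{5.3}$$

Let $z$ be the unit null vector of $W$ with $z_1\ge0$. Each of the conditions

$$\operatorname{tr}W\le100n^2,\qquad\|\Xi\|_F\le10n,\qquad z_1\ge\frac1{100\sqrt n} \tag{5.4}$$

fails with probability at most $0.01$. The first two follow from Markov's inequality. The third holds because a coordinate of a uniform unit vector in $\mathbb R^r$ has density at most $\sqrt{r/(2\pi)}$. Under (5.4), $f_0$ has the form (5.1) up to an additive constant, after zero rows are appended.

We next show that $C$ is likely to contain a point appreciably better than $c$. Write $\Xi=z\xi^T+\Xi'$ with $\xi=\Xi^Tz$. Given $W$, the vector $\xi$ is standard Gaussian and independent of $(\Xi',c)$.

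The ball of radius $10n$ in $\mathbb R^r$ can be partitioned into at most $(1+4/\varepsilon)^r\le N/100$ cells of diameter at most $10n\varepsilon$. If $\|\Xi'\|\le10n$, then at most $N/100$ points of $C'$ have their image under $\Xi'$ alone in a cell. Apart from a further event of probability at most $0.01$, there is therefore a point $c'\in C'\setminus\{c\}$ with

$$\|\Xi'(c'-c)\|\le10n\varepsilon. \tag{5.5}$$

Choose $c'$ as a function of $(W,\Xi',c)$, taking any other point of $C'$ when (5.5) cannot be met. Since $\|c'-c\|\ge\eta$, the inequality $\xi\cdot(c'-c)\ge\eta/10$ has probability at least $0.46$. It holds together with (5.4) and (5.5) with probability at least $0.42$. In that case, because $Wz=0$, the numerator of $f_0(c')$ is at most

$$400n^3\sqrt n\,(100n^2)(10n\varepsilon)+10n\varepsilon-\frac\eta{1000\sqrt n}\le-5\cdot10^5\,n^{13/2}\varepsilon .$$

Hence $f_0(c')<-\varepsilon$.

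Run an optimal algorithm for $\operatorname{comp}(C,\varepsilon)$ on (5.3), stopping it at its product limit on all inputs. Each of its products can be supplied by one product with $W$, and forming $q$ costs one more. With probability at least $\frac23\cdot0.42=0.28$ its output has $f_0(\hat u)<0$. For $x=\Xi(\hat u-c)$ this implies

$$400r^3\|Wx\|<x_1\le\|x\|.$$

Proposition 5.1 now forces $\operatorname{comp}(C,\varepsilon)+1>r/20-1$. □

For the $k$-sparse vectors of the unit ball, $H(C,\eta)\ge k\ln(1/\eta)$. The lower bound in (5.2) is then at least $k/50-3$ once $\varepsilon\le(10^9n^7)^{-2}$, so a linear dependence on $k$ cannot be avoided.

Two questions remain open here. One is whether a bound like (3.5), with $\lambda$ logarithmic in $m$, holds for dual polyhedra that do not decompose. The other is whether the sparse case admits the same number of products with only polynomially much additional work.
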